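\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}

\def\bbP{\mathbb{P}}
\def\bbE{\mathbb{E}}
\def\bbV{\mathbb{V}}
\def\bbI{\mathbb{I}}
\def\cB{\mathcal{B}}
\def\cN{\mathcal{N}}
\def\TV{{\rm TV}}
\def\Z{\boldsymbol{Z}}
\def\ms{m^{*}}
\def\mt{m^{\rm TP}}

\title{How Many External Controls Can Be Permuted?\\ Sharp Limits of Selective Borrowing in Hybrid Controlled Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests for hybrid controlled trials may use external controls in the test statistic, but they hold the labels of these controls fixed. We ask how many external controls a selection rule can borrow if they are afterwards to be permuted like randomized controls, with any test statistic and under any hidden bias. This amounts to requiring that the enlarged control arm be within total variation distance $\delta$ of an i.i.d.\ sample. For continuous records, the answer is zero. For $n$ randomized controls and records grouped into $k$ cells that are equally likely in the external population, we show that the number that can be borrowed from an unbiased source is of order
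$\min\{nk^{-1/4},[k(e^{n/k}-1-n/k)]^{1/2}\}$
for fixed $\delta$. It rises from $n/\sqrt{k}$, the limit of sample amplification, to $n/k^{1/4}$ as $n$ grows from $k$ to about $\frac12k\log k$. For large $k$ and $n$, we also determine the dependence on $\delta$. The best test-then-pool rule borrows a number of order $\delta^{3/2}n/k^{1/4}$, whereas the best individualized rule achieves $\delta^{5/4}n/k^{1/4}$. The optimal rule chooses external controls that cancel the distortion caused by its own decision to borrow.
\end{abstract}

\section{Introduction}

In a randomized controlled trial (RCT), the two arms are exchangeable when the treatment has no effect, so any statistic can be calibrated by permutation. When few patients can be randomized, it is attractive to enlarge the control arm with external controls (ECs) from a registry. However, ECs may carry hidden bias, and the resulting hybrid controlled trial no longer has this symmetry.

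\citet{zhu2025} addressed the problem in two steps. Their Conformal Selective Borrowing keeps the ECs that appear exchangeable with the randomized controls. Their Fisher randomization test (FRT) then redraws the assignments within the RCT and repeats the selection for each draw. They warn against permuting the ECs. Thus, the ECs are selected for being exchangeable, but are never exchanged.

This raises a question: \emph{could a better selection rule make the borrowed ECs permutable, and how many could it borrow?} Such a rule would be run only once. The enlarged trial could then be analyzed by any permutation test, without reference to where each control came from or how it was chosen. We require this guarantee, up to a tolerance $\delta$, under arbitrary hidden bias. We ask the rule to borrow many ECs only when there is no bias.

There are three obstacles. First, $n$ randomized controls cannot detect a small bias that is spread over many directions. Second, the registry may contain types of patients that cannot occur in the trial, and one such patient gives the pooled arm away. Third, the number of borrowed ECs reveals something about the randomized controls, which are therefore no longer i.i.d.\ given the size of the pooled arm.

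We determine the cost of each obstacle up to constant factors. For records with $k$ possible values, the first two give the two terms of a formula that holds for all $n$ and $k$ (Theorem~\ref{thm:nk}). The third determines the dependence on $\delta$, and it separates individualized selection from test-then-pool (Theorem~\ref{thm:delta}). A test-then-pool rule can hide its decision only by randomizing it. An individualized rule can also repair the distortion, which improves the exponent of $\delta$ from $3/2$ to $5/4$. No rule does better.

\subsection{Related work}

\textbf{Hybrid controlled trials} go back to \citet{pocock1976}; see \citet{zhu2026} for a recent review. Test-then-pool accepts or rejects the ECs as a group \citep{viele2014}, while selective borrowing decides for each EC \citep{gao2025,zhu2025}. \citet{kopp2020} showed that strict type I error control precludes power gains when a uniformly most powerful test exists. The permutation test of \citet{ren2025} and the partial permutation test of \citet{yang2026}, like the FRT above, keep the external data fixed. To our knowledge, the number of ECs that can be made permutable has not been studied.

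\textbf{Sample amplification}, introduced by \citet{axelrod2020}, is the closest earlier work. The task is to turn $n$ i.i.d.\ observations into $n+m$ that are close to i.i.d.\ in total variation. For distributions on $k$ points, the optimal $m$ is of order $n/\sqrt{k}$. \citet{axelrod2024} developed a general theory, and \citet{feldman2026} gave a recent application. An amplifier must add $m$ observations under every distribution. Our rules instead have an untrusted source and may decline to use it. This allows a gain of $k^{1/4}$, and it creates the third obstacle, which has no counterpart in amplification. We use the shuffling argument of \citet{axelrod2020,axelrod2024} in Lemma~\ref{lm:shuffle}.

\textbf{Testing and randomized selection} supply the other ingredients. The scale $k^{1/4}$ is familiar from uniformity testing \citep{paninski2008}, whose paired prior we use, and from adaptive confidence sets \citep{li1989,robins2006}. Adding and subtracting Gaussian noise to separate selection from inference is a known device \citep{tian2018,rasines2023,leiner2025}. We apply it to a single radial coordinate and carry out the subtraction through the choice of ECs.

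\section{Permutation inference framework}

\subsection{Preliminaries}

Let $Z=(X,Y)$ denote the record of a patient, consisting of covariates and an outcome. The randomized controls $Z_1,\ldots,Z_n$ are i.i.d.\ from an unknown distribution $P$. The ECs are independent of the trial and i.i.d.\ from $Q$. We consider a large registry: $Q$ is known, and the supply of ECs is unlimited. There is no restriction on $P$, and $P=Q$ is the case without bias.

A \emph{selection rule} uses the randomized controls, the ECs, and auxiliary randomness to choose $M\le n$ ECs. The cap $M\le n$ allows a $2:1$ trial to be filled up to $1:1$. The \emph{pooled arm} $\Z$ lists the $n+M$ control records in uniformly random order. Write $\bbP_P$ for probability when the controls have distribution $P$, and define
$$
\Delta(P)=\TV\Big\{{\rm law}(\Z),\ \sum_{j=0}^n\bbP_P(M=j)\,P^{n+j}\Big\}.
$$
We call the second distribution the \emph{ideal law}. It is the law of an i.i.d.\ sample from $P$ whose size is drawn independently.

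\begin{definition}[Borrowing capacity]
A rule is \emph{$\delta$-permutable} if $\Delta(P)\le\delta$ for every $P$. The capacity $\ms$ is the largest $m$ such that some $\delta$-permutable rule has $\bbP_Q(M\ge m)\ge1/2$. The test-then-pool capacity $\mt$ is the largest $m$ for which this is achieved by a rule that borrows either the first $m$ ECs or none, according to a possibly randomized test on the randomized controls.
\end{definition}

\subsection{Pooled permutation test}

Under the sharp null hypothesis, the $n_1$ treated records are i.i.d.\ from $P$ and independent of $\Z$. A \emph{pooled permutation test} of nominal level $\alpha$ is a $[0,1]$-valued function $\phi$ of the treated arm and the pooled arm whose average over all permutations of the $n_1+n+M$ records is $\alpha$. The next result shows that $\Delta(P)$ measures the worst inflation of the type I error rate.

\begin{proposition}
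\label{prop:perm}
Suppose $n_1\ge2n$ and $\alpha\le1/2$. For every selection rule and every $P$, under the sharp null hypothesis,
$$
\alpha+\alpha\Delta(P)\ \le\ \sup_\phi\bbE_P(\phi)\ \le\ \alpha+\Delta(P),
$$
where the supremum is over pooled permutation tests of nominal level $\alpha$.
\end{proposition}

For continuous records, the warning of \citet{zhu2025} cannot be relaxed by even one patient.

\begin{proposition}
\label{prop:atomless}
If $Q$ is an atomless distribution on a Euclidean space and $\delta<1/2$, then $\ms=0$.
\end{proposition}

We therefore consider analyses of grouped records. Since $Q$ is known, continuous records can be grouped into cells of equal registry probability, for example by quantiles.

\begin{assumption}[Grouped records]
\label{ass:cells}
Records take values in $\{1,\ldots,k\}$ with $k\ge2$, and $Q$ is uniform. The distribution $P=(P_1,\ldots,P_k)$ is arbitrary and may vanish on some cells.
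\end{assumption}

Let $N_j$ be the number of randomized controls in cell $j$, and let $\lambda=n/k$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

\section{Optimal selective borrowing}

\subsection{Dependence on the sample size}

\begin{theorem}
\label{thm:nk}
Under Assumption~\ref{ass:cells}, let
$$
\kappa(n,k)=\min\Big\{\frac{n}{k^{1/4}},\ \sqrt{k(e^{\lambda}-1-\lambda)}\Big\}.
$$
For every $\delta\in(0,1/10]$, there is $c_\delta>0$ such that, for all $n$ and $k$,
$$
\lfloor c_\delta\,\kappa(n,k)\rfloor\ \le\ \mt\ \le\ \ms\ \le\ C\{1+\kappa(n,k)\}.
$$
\end{theorem}

Theorem~\ref{thm:nk} describes a phase transition. For fixed $\beta$,
$$
\kappa(n,k)\asymp
\begin{cases}
n/\sqrt{k}, & n\le k,\\
k^{(1+\beta)/2}, & n=\beta k\log k,\quad 0<\beta<1/2,\\
n/k^{1/4}, & n\ge\beta k\log k,\quad \beta>1/2.
\end{cases}
$$
In the first regime, a registry does not improve on the rate $n/\sqrt k$ of sample amplification. In the last, it improves that rate by a factor $k^{1/4}$, although the guarantee still covers every $P$.

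Both terms have a simple interpretation. A dense bias with $\chi^2$ divergence of order $\sqrt k/n$ cannot be detected. A statistic aimed at that bias is shifted by about $mk^{1/4}/n$ standard deviations when $m$ ECs are pooled. Similarly, a fraction $\{k(e^\lambda-1-\lambda)\}^{-1/2}$ of the cells can be absent from $P$ without being noticed, and no EC may be borrowed from those cells. The proof shows that no way of choosing the ECs avoids either cost.

The rate is attained by a randomized test-then-pool rule. Its probability of pooling decreases slowly in a $\chi^2$-type statistic and in a statistic that detects depleted cells. When $P=Q$, it pools with probability at least $1-\delta/4$.

\subsection{Dependence on the tolerance}

For fixed $\delta$, Theorem~\ref{thm:nk} does not distinguish individualized selection from test-then-pool. The difference appears when the tolerance is small.

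\begin{theorem}
\label{thm:delta}
Under Assumption~\ref{ass:cells}, for every $\delta\in(0,1/10]$, all $k\ge k_0(\delta)$, and all $n\ge n_0(k,\delta)$,
\begin{align*}
c\,\delta^{3/2}\,\frac{n}{k^{1/4}}\ \le\ \mt\ &\le\ C\,\delta^{3/2}\,\frac{n}{k^{1/4}},\\
c\,\delta^{5/4}\,\frac{n}{k^{1/4}}\ \le\ \ \ms\ \ &\le\ C\,\delta^{5/4}\,\frac{n}{k^{1/4}}.
\end{align*}
\end{theorem}

To explain the exponents, measure bias by $s=n\chi^2(P\|Q)/\sqrt k$. The trial estimates $s$ with an error of order one. A rule that still borrows $m$ ECs at bias $s$ needs $m\sqrt s\,k^{1/4}/n\lesssim\delta$, so it should stop borrowing as early as possible. However, a sharp cutoff distorts the randomized controls. We show that the probability of borrowing can fall by only $O(\delta)$ per unit of $s$ for test-then-pool, and by only $O(\sqrt\delta)$ for an arbitrary rule. Borrowing must therefore persist up to $s\asymp\delta^{-1}$ and $s\asymp\delta^{-1/2}$, respectively.

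\subsection{Compensated selection}

Algorithm~\ref{alg} attains the exponent $5/4$. To \emph{jitter} a count vector, add independent ${\rm Unif}(-1/2,1/2)$ variables to its first $k-1$ coordinates and adjust the last to preserve the total. To \emph{round} a vector with an integer total, round its first $k-1$ coordinates and adjust the last in the same way. Rounding undoes jittering.

\begin{algo}[Compensated selection]
\label{alg}
Set $d=k-1$, $a=\sqrt\delta/2$, $t_1=c\,\delta^{5/4}k^{-1/4}$, and $t_0=1/d$.
\begin{enumerate}
\item Jitter $(N_1,\ldots,N_k)$ to obtain $\tilde N$. Let $x=(\tilde N-\lambda\mathbf 1)/\sqrt\lambda$ and $W=\sqrt2(\|x\|-\sqrt d)$.
\item Draw $U\sim{\rm Unif}(0,d^{1/4})$. If $W>U$, borrow nothing and stop.
\item Draw $\zeta\sim\cN(0,1)$. Let $t=t_1$ if $aW+\zeta\le1$, and $t=t_0$ otherwise. Let $M=\lfloor tn\rfloor$ and $\lambda'=(n+M)/k$.
\item Let $y=\{\sqrt d+(W-a\zeta)/\sqrt2\}\,x/\|x\|$. Select ECs so that the pooled counts equal the rounding of $\lambda'\mathbf 1+\sqrt{\lambda'}\,y$. If this requires a negative number of ECs in some cell, borrow nothing.
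\end{enumerate}
\end{algo}

The decision in Step 3 uses $aW+\zeta$, whereas the pooled arm displays $W-a\zeta$. These two variables are asymptotically independent. The decision would otherwise distort the arm by order $a$, but the remaining distortion is only a variance inflation of order $a^2$. The small fraction $t_0$ lets the rule make this repair after a negative decision as well. Step 2 gradually switches the procedure off under gross bias.

\section{Discussion}

This paper determines how many ECs can be treated as randomized controls without restricting the hidden bias or the subsequent test. A registry can add polynomially more than sample amplification, and individualized selection improves on test-then-pool by a factor of order $\delta^{-1/4}$. Still, the borrowed fraction tends to zero as the records are resolved more finely. To borrow a constant fraction from rich records, the analysis must restrict the statistic or treat the ECs differently from the randomized controls, as the FRT of \citet{zhu2025} does.

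The optimal selection is not outlier removal. If a rule never borrows from a fixed set of $Q$-probability $\gamma\in(0,1)$, then under $P=Q$ the pooled count in that set is ${\rm Bin}(n,\gamma)$ instead of ${\rm Bin}(n+M,\gamma)$. For fixed $\gamma$, such a rule can borrow only $O(\sqrt n)$ ECs.

Our results have several limitations. They concern validity and make no claim about power. We take $Q$ as known, which strengthens the impossibility results but idealizes the constructions. Theorem~\ref{thm:delta} does not give explicit values of $k_0$ and $n_0$. Cells of unequal probability, and rules that also look at the treated arm, remain to be studied.

\appendix

\section{Proofs}

We use two facts repeatedly. First, on $\{M\ge m\}$, let $\Z'$ be the first $n+m$ records of $\Z$, and let $\Z'$ be a fixed tuple otherwise. For a $\delta$-permutable rule and any $[0,1]$-valued function $g$,
\begin{equation}
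\label{eq:trunc}
\Big|\bbE_P\{\bbI(M\ge m)g(\Z')\}-\bbP_P(M\ge m)\textstyle\int g\,dP^{n+m}\Big|\le\delta .
\end{equation}
Second, if $H$ is the size of the intersection of two independent uniform $q$-subsets of an $l$-set, then for $u\ge0$,
\begin{equation}
\label{eq:overlap}
\bbE(1+u)^H=\sum_j u^j\,\bbE\binom Hj\le\sum_j u^j\binom qj\Big(\frac ql\Big)^j\le\exp(uq^2/l).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:perm}}

\begin{proof}
Under the ideal law, all records are i.i.d.\ given their number, so $\phi$ has mean $\alpha$. This gives the upper bound.

For the lower bound, choose a set $B$ of tuples whose probability under the law of $\Z$ exceeds its ideal probability by $\Delta(P)$. Let $\Z^{\rm tr}$ be the first $n+M$ treated records. It has exactly the ideal law. Define
$$
\phi=\alpha\{\bbI(\Z\in B)+\bbI(\Z^{\rm tr}\notin B)\}\in[0,1].
$$
After a uniform permutation of all records, the two tuples have the same distribution. Thus, the permutation average of $\phi$ is $\alpha$, while $\bbE_P(\phi)=\alpha\{1+\Delta(P)\}$.
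\end{proof}

\subsection{Proof of Proposition~\ref{prop:atomless}}

\begin{proof}
If $P$ has finite support, then almost surely every EC lies outside that support. Hence $\bbP_P(M\ge1)\le\Delta(P)\le\delta$. Now let $P$ be the empirical distribution of $l$ independent draws from $Q$, independent of the ECs. The average of $P^n$ is within $n^2/l$ of $Q^n$ in total variation. Letting $l\to\infty$ gives $\bbP_Q(M\ge1)\le\delta<1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nk}: impossibility}

For a finitely supported prior $\pi$ on $P$, let $\ell_l(P,\cdot)=dP^l/dQ^l$ and $L_l=\sum_P\pi(P)\ell_l(P,\cdot)$. The first lemma is a change of measure of the kind used in channel coding converses \citep{verdu1994}.

\begin{lemma}
\label{lm:dp}
Draw $P\sim\pi$, draw $Z_{1:n}\sim P^n$, and apply any selection rule. With $0/0=0$,
$$
\bbE\left\{\frac{\ell_{n+m}(P,\Z')}{L_{n+m}(\Z')\,\ell_n(P,Z_{1:n})}\right\}\le1 .
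$$
\end{lemma}

\begin{proof}
The conditional law $\mathsf K$ of $\Z'$ given $Z_{1:n}$ does not depend on $P$. Thus, the expectation is at most
\[
\sum_{z,z'}Q^n(z)\,\mathsf K(z'\mid z)\sum_P\pi(P)\frac{\ell_{n+m}(P,z')}{L_{n+m}(z')}\le1.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lm:prior}
Suppose a $0.1$-permutable rule has $\bbP_Q(M\ge m)\ge1/2$. Suppose that $\int L_{n+m}^2\,dQ^{n+m}\le1.04$, and that under every $P$ in the support of $\pi$, $\log(dP/dQ)$ has the same mean $K$ and variance $V$. Then $mK\le C(\sqrt{nV}+1)$.
\end{lemma}

\begin{proof}
The average of $P^n$ is within $\frac12\sqrt{0.04}=0.1$ of $Q^n$ in total variation. Hence $\bbP(M\ge m)\ge0.4$ under the prior. Consider the events
$$
L_{n+m}(\Z')>21,\qquad \log\ell_{n+m}(P,\Z')<(n+m)K-\sqrt{40nV}.
$$
For an i.i.d.\ sample from $P\sim\pi$, each has probability at most $0.05$, by the Markov and Chebyshev inequalities. By \eqref{eq:trunc}, the probability that $M\ge m$ and one of them occurs is at most $0.2$.

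Next, $\log\ell_n(P,Z_{1:n})>nK+\sqrt{20nV}$ has probability at most $0.05$. The ratio in Lemma~\ref{lm:dp} exceeds $20$ with probability at most $0.05$. Thus, with positive probability, $M\ge m$ and none of these four events occurs. In that case, $mK\le\sqrt{40nV}+\sqrt{20nV}+\log420$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:nk}]
Let $m=\ms$, $\psi(u)=e^u-1-u$, and $b=\sqrt{k\psi(\lambda)}$. Since $\kappa\ge n/\sqrt{2k}$ and $m\le n$, we may assume that $k$ exceeds a large absolute constant.

\textbf{Dense bias.} Suppose $\lambda\ge1$, and let $h=\lfloor k/2\rfloor$. For independent uniform signs $\sigma_1,\ldots,\sigma_h$, put
\begin{equation}
\label{eq:paired}
P_{2i-1}=(1+\varepsilon\sigma_i)/k,\qquad P_{2i}=(1-\varepsilon\sigma_i)/k,
\end{equation}
and give any remaining cell mass $1/k$. Take $\varepsilon^2=\sqrt k/(20n)$. With $\sigma'$ an independent copy of $\sigma$,
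$$
\int L_{n+m}^2\,dQ^{n+m}=\bbE\Big(1+\frac{2\varepsilon^2}{k}\langle\sigma,\sigma'\rangle\Big)^{n+m}\le\exp(4n^2\varepsilon^4/k)\le1.04 .
$$
Here $K\ge\varepsilon^2/3$ and $V\le4\varepsilon^2$, so Lemma~\ref{lm:prior} gives
\begin{equation}
\label{eq:dense}
m\le Cnk^{-1/4}.
\end{equation}

\textbf{Missing cells.} It remains to treat the case $b\le nk^{-1/4}$, which includes $\lambda<1$. In this case $\psi(\lambda)\le\lambda^2\sqrt k$, so $\lambda\le\log k$ and $b\le k^{3/4}\log k$. Let $q=\lfloor c_0k/(1+b)\rfloor$ for a small absolute constant $c_0$. Then $1\le q\le k/2$.

Let $P$ be uniform on the complement of a uniformly random set of $q$ cells. Put $u=(n+m)k/(k-q)^2$. By \eqref{eq:overlap},
$$
\int L_{n+m}^2\,dQ^{n+m}=\bbE\Big\{1+\frac{kH-q^2}{(k-q)^2}\Big\}^{n+m}
\le\bbE\,e^{u(H-q^2/k)}\le\exp\{q^2\psi(u)/k\}.
$$
If $\lambda<1$, then $u\le8\lambda$. If $\lambda\ge1$, then \eqref{eq:dense} gives $u-\lambda\le C\lambda(m/n+q/k)\le Ck^{-1/4}\log k\le C$. In both cases $\psi(u)\le C\psi(\lambda)$. The last display is therefore at most $\exp(Cc_0^2)\le1.04$. Since $K\ge q/k$ and $V=0$, Lemma~\ref{lm:prior} gives $m\le Ck/q\le C(1+b)$.
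\end{proof}

\subsection{Proof of Theorem~\ref{thm:nk}: attainability}

Let $\lambda_j=nP_j$ and $t=m/n$. Let $e_m(P)$ be the total variation distance between $P^{n+m}$ and a random shuffle of $P^n\otimes Q^m$.

\begin{lemma}
\label{lm:shuffle}
If $\{j:\lambda_j=0\}\subseteq\cB\subseteq\{j:\lambda_j\le\lambda\}$, then
$$
e_m(P)\le t\lambda|\cB|+t\Big\{\sum_{j\notin\cB}\frac{(\lambda_j-\lambda)^2}{\lambda_j}\Big\}^{1/2}.
$$
\end{lemma}

\begin{proof}
Define a distribution $\tilde Q_j=Q_j\bbI(j\notin\cB)+P_j\bbI(j\in\cB)+\{Q(\cB)-P(\cB)\}P_j$. Replacing $Q^m$ by $\tilde Q^m$ costs at most $mQ(\cB)=t\lambda|\cB|$. The divergence $\chi^2=\chi^2(\tilde Q\|P)$ is the variance under $P$ of $(Q_j/P_j-1)\bbI(j\notin\cB)$. Hence $n\chi^2$ is at most the sum in the statement.

The shuffle of $P^n\otimes\tilde Q^m$ has density $\bbE_{\mathcal I}\prod_{i\in\mathcal I}(\tilde Q/P)(z_i)$ with respect to $P^{n+m}$, where $\mathcal I$ is a uniform $m$-subset. By \eqref{eq:overlap}, its second moment is $\bbE(1+\chi^2)^H\le\exp(t^2n\chi^2)$. The result follows from $\min\{1,\frac12(e^{u^2}-1)^{1/2}\}\le u$ for $u\ge0$.
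\end{proof}

Let $\omega(u)=\min\{1,(1-u)_+\}$.

\begin{lemma}
\label{lm:smooth}
For $i=1,2$, let $S_i$ be a statistic of the randomized controls, and let $\bar S_i(P)$ be a number with $\bar S_i(Q)=0$. Suppose that
\begin{equation}
\label{eq:conc}
\bbE_P|\omega(S_i)-\omega\{\bar S_i(P)\}|\le\delta/8\quad\text{for all }P,
\end{equation}
and that $e_m(P)\le\delta/2$ whenever $\bar S_1(P)<1$ and $\bar S_2(P)<1$. Then pooling $m$ ECs with probability $G=\omega(S_1)\omega(S_2)$ is $\delta$-permutable, and $\bbE_Q(G)\ge1-\delta/4$.
\end{lemma}

\begin{proof}
We have $\bbE|G-\omega(\bar S_1)\omega(\bar S_2)|\le\delta/4$. This gives the last claim and also $\bbE|G-\bbE G|\le\delta/2$. Using one uniform variable, couple the decision with a decision that pools with probability $\bbE G$ independently of the data. Both rules have the same ideal law, so
$$
\Delta(P)\le\bbE|G-\bbE G|+\bbE(G)\,e_m(P).
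$$
If some $\bar S_i\ge1$, then $\bbE G\le\delta/4$. Otherwise, $e_m(P)\le\delta/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:nk}]
If $n<\sqrt k$, then $\kappa<1$, so assume $n\ge\sqrt k$. Let $m=\lfloor c_\delta\kappa\rfloor$. In this proof, constants in $\lesssim$ may depend on $\delta$ but not on the choice of $c_\delta$.

Suppose a statistic $T$ has mean $u\ge0$ and variance at most $C(1+u)^{3/2}$. Then $S=T/\rho$ and $\bar S=u/\rho$ satisfy \eqref{eq:conc} for a large $\rho=\rho(\delta)$. Indeed, if $u\le2\rho$, the left side of \eqref{eq:conc} is at most $\bbV(T)^{1/2}/\rho\le C\rho^{-1/4}$. If $u>2\rho$, it is at most $\bbP(T<\rho)\le4\bbV(T)/u^2\le C\rho^{-1/2}$.

Define
$$
T_1=\frac{k}{n-1}\sum_jN_j(N_j-1)-n,\qquad D_1=\bbE(T_1)=\sum_j\frac{(\lambda_j-\lambda)^2}{\lambda}.
$$
Here $T_1/n$ is the U-statistic with kernel $k\bbI(z=z')-1$. The kernel has variance at most $k^2\sum_jP_j^2=k+D_1/\lambda$. Its first projection has variance at most $\sum_jP_j(kP_j-1)^2\le(D_1/n)(1+\sqrt{D_1/\lambda})$. Hoeffding's variance formula gives
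\begin{equation}
\label{eq:var}
\bbV(T_1)\le4\big(D_1+D_1^{3/2}\lambda^{-1/2}+k+D_1/\lambda\big)\le Ck(1+D_1/\sqrt k)^{3/2},
\end{equation}
where we used $\lambda\ge k^{-1/2}$. Take $S_1=T_1/(\rho\sqrt k)$. Then $\bar S_1<1$ means $D_1<\rho\sqrt k$.

We now choose $S_2$ and show that $e_m(P)\lesssim c_\delta$ when $\bar S_1,\bar S_2<1$. Lemma~\ref{lm:smooth} then completes the proof for small $c_\delta$. Let $C_\delta\ge12$ be a large constant, fixed in Case 2.

\textbf{Case 1: $\lambda<8$.} Take $S_2=\bar S_2=0$ and $\cB=\{j:\lambda_j<\lambda/2\}$. Then $\lambda|\cB|\le4D_1$, and Lemma~\ref{lm:shuffle} gives $e_m\le4tD_1+t\sqrt{2D_1}\lesssim t\sqrt k\lesssim c_\delta$.

\textbf{Case 2: $\lambda>C_\delta\log k$.} Take $S_2=2(1-\min_jN_j/\lambda)$ and $\bar S_2=2(1-\min_j\lambda_j/\lambda)$. For $\eta\in(0,1)$, Chernoff bounds give
$$
\bbP\big(|\min_jN_j-\min_j\lambda_j|>\eta\lambda\big)\le(k+1)e^{-\eta^2\lambda/3}.
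$$
Thus, \eqref{eq:conc} holds for large $C_\delta$. If $\bar S_2<1$, every $\lambda_j$ exceeds $\lambda/2$. Taking $\cB=\varnothing$ gives $e_m\le t\sqrt{2D_1}\lesssim tk^{1/4}\le c_\delta$.

\textbf{Case 3: $8\le\lambda\le C_\delta\log k$.} Let $f(p)=(1-p)^n$ and $T_2=\sum_j\bbI(N_j=0)-kf(1/k)$. Its mean is
$$
D_2=\sum_j\{f(P_j)-f(1/k)-f'(1/k)(P_j-1/k)\}.
$$
Every term is nonnegative by convexity. A term with $\lambda_j\le\lambda/4$ is at least $e^{-2\lambda_j}-(1+2\lambda)e^{-\lambda}\ge e^{-2\lambda_j}/2$.

The indicators of empty cells are negatively correlated, so $\bbV(T_2)\le ke^{-\lambda}+D_2$. We may therefore take $S_2=T_2/(\rho\nu)$ with $\nu=1+\sqrt k\,e^{-\lambda/2}$. If $\bar S_2<1$, then
\begin{equation}
\label{eq:count}
|\{j:\lambda_j\le u\}|\le2\rho\nu e^{2u}\quad\text{for }u\le\lambda/4.
\end{equation}
Take $\cB=\{j:\lambda_j<1\}$. The definition of $m$ gives $t\le c_\delta k^{-1/4}$ and $t\lambda\le c_\delta e^{\lambda/2}/\sqrt k$. Hence $t\lambda|\cB|\lesssim t\lambda\nu\lesssim c_\delta$.

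Put $\eta=1/(8C_\delta)$. By \eqref{eq:count}, cells with $1\le\lambda_j\le\eta\lambda$ contribute to the sum in Lemma~\ref{lm:shuffle} at most
$$
2\rho\lambda^2\nu e^{2\eta\lambda}\lesssim k^{1/4}\log^2k+\sqrt k\,\lambda^2e^{-\lambda/4}\lesssim\sqrt k .
$$
The other cells outside $\cB$ contribute at most $D_1/\eta\lesssim\sqrt k$. Thus, $e_m\lesssim c_\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delta}: impossibility}

The next lemma bounds how much a decision can reveal when an almost independent copy of the data is left over.

\begin{lemma}
\label{lm:leak}
Suppose one Markov kernel maps $F$ and $F'$ to laws within total variation distance $\delta$ of ${\rm Bern}(p)\otimes F$ and ${\rm Bern}(p')\otimes F'$, respectively. Then
$$
|p-p'|\,\{1-\TV(F,F')\}\le2\sqrt\delta.
$$
\end{lemma}

\begin{proof}
For densities $f$ and $f'$, let $J(F,F')=\int ff'/(f+f')$. The integrand is concave and homogeneous, so a Markov kernel cannot decrease $J$. Its partial derivatives lie in $[0,1]$, so $J$ is $1$-Lipschitz in total variation in each argument. Therefore,
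$$
J(F,F')-J\{{\rm Bern}(p)\otimes F,\ {\rm Bern}(p')\otimes F'\}\le2\delta .
$$
Assume $p\ne p'$, and let $w=f/(f+f')$ and $r=wp+(1-w)p'$. By direct calculation, the left side equals
$$
\int_{\{ff'>0\}}(f+f')\frac{w^2(1-w)^2(p-p')^2}{r(1-r)}\ \ge\ 2(p-p')^2J(F,F')^2 .
$$
The inequality uses $r(1-r)\le1/4$ and the Cauchy--Schwarz inequality with $\int(f+f')=2$. Finally, $J(F,F')\ge\frac12\int\min(f,f')=\{1-\TV(F,F')\}/2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:delta}]
Let $m$ be either capacity, and let $t=m/n$. It suffices to bound $\tau=\limsup_k\limsup_n tk^{1/4}$. Theorem~\ref{thm:nk} gives $\tau\le C$, so we may assume $\delta\le1/256$ and $\tau>0$.

Take a sequence with $k\to\infty$ and $tk^{1/4}\to\tau$, together with rules that attain the capacity. We can choose $n=n(k)$ arbitrarily large. Only finitely many priors are used below, so we may apply the multinomial central limit theorem at each fixed $k$ before letting $k\to\infty$.

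Relabel the cells uniformly at random before applying the rule. This preserves $\delta$-permutability, the value of $\bbP_Q(M\ge m)$, and the test-then-pool form. It makes $\bbP_P(M\ge m)$ invariant under permutations of the cells.

\textbf{Step 1: a family of priors.} For a fixed integer $s\ge0$, let $\pi_s$ be the prior \eqref{eq:paired} with $\varepsilon^2=s\sqrt k/n$. Let $F_s$ be the resulting law of $Z_{1:n}$. Let $p_s$ be the common value of $\bbP_P(M\ge m)$ on the support of $\pi_s$, so that $p_0\ge1/2$. Put
$$
\xi_i=\frac{N_{2i-1}-N_{2i}}{\sqrt{2\lambda}},\qquad v^2=\frac{2s}{\sqrt k},\qquad R^2=hv^2\sim s\sqrt k,\qquad T=\frac{\|\xi\|^2-h}{\sqrt k}.
$$
If $n'$ controls fall in the paired cells, then
$$
\log\ell_n=\sqrt{2\lambda}\,{\rm artanh}(\varepsilon)\langle\sigma,\xi\rangle+\tfrac{n'}{2}\log(1-\varepsilon^2).
$$
For fixed $k$ and $n\to\infty$, $\xi$ converges in law to $\cN(v\sigma,I_h)$, and $\log\ell_n=v\langle\sigma,\xi\rangle-R^2/2+o_P(1)$. We obtain three facts.
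\begin{itemize}
\item[(i)] Under $\pi_s$, $T$ converges in law to $\cN(s,1)$. Averaging over the signs and using $\log\cosh u=u^2/2-u^4/12+O(u^6)$ gives
$$
\log(dF_s/dF_0)=\sum_i\{\log\cosh(v\xi_i)-v^2/2\}+o_P(1)=sT-s^2/2+o_P(1).
$$
This expansion holds under each of our priors. In particular, $1-\TV(F_s,F_{s+1})\to2\Phi(-1/2)>0.6$, where $\Phi$ is the standard normal distribution function.

\item[(ii)] For $s\ge1$, let $\Lambda=(\log\ell_n-R^2/2)/R$. Its conditional law given $Z_{1:n}$ converges in probability to $\cN(0,1)$. Indeed, the signs are conditionally independent, with limiting means $\tanh(v\xi_i)$. Thus, the conditional mean and variance of $v\langle\sigma,\xi\rangle$ are both $v^2\|\xi\|^2+O(v^4\sum_i\xi_i^4)+o_P(1)=R^2+O_P(1)$. Since $\max_i|v\xi_i|=o_P(1)$ and $R\to\infty$, the Lindeberg condition holds.

\item[(iii)] For $s\ge1$ and an i.i.d.\ sample of size $n+m$ from $P\sim\pi_s$, the same expansions hold with $R^2$ replaced by $(1+t)R^2$. Hence $\log L_{n+m}=O_P(1)$, and $(\log\ell_{n+m}-R^2/2)/R$ converges in law to $\cN(\tau\sqrt s/2,1)$.
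\end{itemize}

\textbf{Step 2: the cost of borrowing at bias $s\ge1$.} Consider the event
$$
E=\{M\ge m,\ \ \log\ell_{n+m}(P,\Z')>R^2/2,\ \ \log L_{n+m}(\Z')\le\sqrt R\}.
$$
By \eqref{eq:trunc} and (iii), $\bbP(E)\ge p_s\Phi(\tau\sqrt s/2)-\delta-o(1)$.

The ratio in Lemma~\ref{lm:dp} is at most $e^{\sqrt R}$ with probability tending to one. When it is, $E$ implies $\Lambda>-2/\sqrt R$. Given $Z_{1:n}$, $M$ is independent of $P$, so (ii) gives $\bbP(E)\le p_s/2+o(1)$. Therefore,
\begin{equation}
\label{eq:cost}
p_s\{\Phi(\tau\sqrt s/2)-1/2\}\le\delta+o(1).
\end{equation}

\textbf{Step 3: arbitrary rules.} Consider the kernel that maps $Z_{1:n}$ to $\bbI(M\ge m)$ and the first $n$ records of $\Z$. It maps $F_s$ to within $\delta$ of ${\rm Bern}(p_s)\otimes F_s$. By Lemma~\ref{lm:leak} and (i), eventually $|p_s-p_{s+1}|\le4\sqrt\delta$. Thus, $p_s\ge1/4$ for $s=\lfloor1/(16\sqrt\delta)\rfloor\ge1$. By \eqref{eq:cost}, $\tau\sqrt s\le C\delta$, so $\tau\le C\delta^{5/4}$.

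\textbf{Step 4: test-then-pool rules.} Let $\xi'$ and $T'$ be the analogues of $\xi$ and $T$ for the randomized controls together with the first $m$ ECs. Then $\xi'=(\xi+\sqrt t\,\xi^{\rm EC})/\sqrt{1+t}$, where $\xi^{\rm EC}$ is independent of $\xi$ and has limit $\cN(0,I_h)$. Expanding $\|\xi'\|^2$ and using $t\to0$ gives $T'=T+o_P(1)$. By \eqref{eq:trunc}, every continuous $[0,1]$-valued function $g$ satisfies
\begin{equation}
\label{eq:indep}
\Big|\bbE_{\pi_s}\{\bbI(M=m)g(T)\}-p_s\textstyle\int g\varphi_s\Big|\le\delta+o(1),
\end{equation}
where $\varphi_s$ is the $\cN(s,1)$ density.

Apply \eqref{eq:indep} at $s$ with $g=\min(1,\varphi_{s+1}/\varphi_s)$, and at $s+1$ with $g=\min(1,\varphi_s/\varphi_{s+1})$. By (i), both expectations equal $\int\bbP(M=m\mid z)\min(dF_s,dF_{s+1})+o(1)$. Both normal integrals equal $2\Phi(-1/2)$. Hence eventually $|p_s-p_{s+1}|\le4\delta$. Thus, $p_s\ge1/4$ for $s=\lfloor1/(16\delta)\rfloor$, and \eqref{eq:cost} gives $\tau\le C\delta^{3/2}$.
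\end{proof}

\subsection{Proof of Theorem~\ref{thm:delta}: attainability}

\begin{proof}[Proof of the lower bound on $\mt$]
Apply Lemma~\ref{lm:smooth} with $S_1=T_1/(\rho\sqrt k)$, $\bar S_1=D_1/(\rho\sqrt k)$, $S_2=\bar S_2=0$, and $\rho=32/\delta$. Let $k\ge\rho^2$, and let $n$ be large.

If $D_1\le2\rho\sqrt k$, the first bound in \eqref{eq:var} is at most $13k$, so the left side of \eqref{eq:conc} is at most $\sqrt{13}/\rho\le\delta/8$. That variance bound divided by $D_1^2$ decreases in $D_1$. Hence, if $D_1>2\rho\sqrt k$, the left side of \eqref{eq:conc} is at most $4\bbV(T_1)/D_1^2\le13/\rho^2\le\delta/8$.

If $\bar S_1<1$ and $n$ is large, every $\lambda_j$ is at least $\lambda/2$. Lemma~\ref{lm:shuffle} then gives $e_m\le t(2\rho\sqrt k)^{1/2}$. This is at most $\delta/2$ for $t\le c\,\delta^{3/2}k^{-1/4}$.
\end{proof}

To analyze Algorithm~\ref{alg}, we first separate the length of a Gaussian vector from its direction.

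\begin{lemma}
\label{lm:polar}
Let $x\sim\cN(\theta,I_d)$, $W=\sqrt2(\|x\|-\sqrt d)$, $u=x/\|x\|$, and $\mu=\sqrt2\{(d+\|\theta\|^2)^{1/2}-\sqrt d\}$. There are distributions $\Gamma_\theta$ on the sphere such that, as $d\to\infty$,
$$
\sup_{\|\theta\|^2\le4d^{3/4}}\TV\{{\rm law}(W,u),\ \cN(\mu,1)\otimes\Gamma_\theta\}\to0 .
$$
\end{lemma}

\begin{proof}
With $r=\|x\|$, the density of $(r,u)$ is proportional to $r^{d-1}\exp(-r^2/2+r\langle\theta,u\rangle)$. Let $g$ be the log moment generating function of one coordinate of a uniform point on the sphere. Then $g''(z)$ is the variance of the density proportional to $(1-w^2)^{(d-3)/2}e^{zw}$ on $(-1,1)$. A density $e^{-\Psi}$ with $\Psi''\ge l$ has variance at most $1/l$ \citep{brascamp1976}. Hence $0\le g''\le1/(d-3)$. Also, $g'(0)=0$.

Up to a constant, the log density of $r$ is $(d-1)\log r-r^2/2+g(r\|\theta\|)$. Its second derivative is $-1-(d-1)/r^2+O(d^{-1/4})$, uniformly in $r$ and $\theta$. Its maximizer $r_*$ satisfies $(d-1)/r_*^2=1+O(d^{-1/4})$. Therefore, the ratio of the density at $r_*+z$ to the density at $r_*$ tends to $e^{-z^2}$ and is at most $e^{-z^2/4}$.

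By dominated convergence, $r-r_*$ tends to $\cN(0,1/2)$ in total variation and in its first two moments. Since $\bbE(r^2)=d+\|\theta\|^2$, we get $r_*=(d+\|\theta\|^2)^{1/2}+o(1)$. This proves the claim for the marginal law of $W$.

Let $\Gamma_\theta$ be the conditional law of $u$ given $r=r_*$. The conditional laws of $u$ form an exponential family in $r$, with log partition function $g(r\|\theta\|)$. Thus, their Kullback--Leibler divergence from $\Gamma_\theta$ is at most $(r-r_*)^2\|\theta\|^2/\{2(d-3)\}$, whose mean tends to zero. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound on $\ms$]
When Algorithm~\ref{alg} stops at Step 2, set $t=0$ and $y=x$.

\textbf{The Gaussian experiment.} First apply the map $x\mapsto(t,y)$ to $x\sim\cN(\theta,I_d)$. Let $\Delta_d(\theta)$ be the total variation distance from the law of $(t,y)$ to the law with the same marginal for $t$ and with $y\mid t\sim\cN(\sqrt{1+t}\,\theta,I_d)$. We claim that
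\begin{equation}
\label{eq:gauss}
\limsup_{d\to\infty}\ \sup_\theta\Delta_d(\theta)\le\delta/2,\qquad \lim_{d\to\infty}\bbP_{\theta=0}(t=t_1)>0.8 .
\end{equation}

Suppose $\|\theta\|^2>4d^{3/4}$. Since $\bbV(\|x\|)\le1$, we have $\bbE\|x\|\ge\sqrt d+\{2-o(1)\}d^{1/4}$. By Chebyshev's inequality, $\Delta_d(\theta)\le2\bbP(W\le d^{1/4})=o(1)$ uniformly.

Suppose $\|\theta\|^2\le4d^{3/4}$. By Lemma~\ref{lm:polar}, at a uniform cost of $o(1)$, we may take $W\sim\cN(\mu,1)$ independent of $u\sim\Gamma_\theta$. At a further cost of $\bbE|W-\mu|/d^{1/4}$, we may replace the event $\{W>U\}$ by $\{\mu>U\}$.

The variables $aW+\zeta$ and $W-a\zeta$ are now jointly normal and uncorrelated, hence independent. The latter has law $\cN(\mu,1+a^2)$, which is within $a^2$ of $\cN(\mu,1)$ in total variation. Using Lemma~\ref{lm:polar} again, $(t,y)$ is within $a^2+o(1)$ of ${\rm law}(t)\otimes\cN(\theta,I_d)$. Changing the mean from $\theta$ to $\sqrt{1+t}\,\theta$ costs at most $t\|\theta\|$. Therefore,
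$$
\Delta_d(\theta)\le a^2+t_0\|\theta\|+t_1\|\theta\|\,\Phi\Big(\frac{1-a\mu}{\sqrt{1+a^2}}\Big)+o(1).
$$
Here $a^2=\delta/4$ and $t_0\|\theta\|\to0$. For large $d$, we have $\|\theta\|^2=\mu\sqrt{2d}+\mu^2/2\le2\mu\sqrt d$. Also,
$$
\sup_{\mu\ge0}\sqrt\mu\,\Phi\Big(\frac{1-a\mu}{\sqrt{1+a^2}}\Big)\le Ca^{-1/2}.
$$
The third term is thus at most $Ct_1d^{1/4}\delta^{-1/4}$, which is at most $\delta/4$ if the constant in $t_1$ is small. At $\theta=0$, $\bbP(t=t_1)\to\Phi\{(1+a^2)^{-1/2}\}>0.8$. This proves \eqref{eq:gauss}.

\textbf{Return to counts.} Fix $k$ so large that $\sup_\theta\Delta_d(\theta)\le3\delta/4$ and $\bbP_{\theta=0}(t=t_1)>3/4$. Consider any sequence of distributions $P^{(n)}$, and put $\theta_n=\sqrt{nk}\,(P^{(n)}-Q)$. We identify the vectors whose coordinates sum to zero with $\mathbb R^d$. By passing to a subsequence, we may assume that either $\|\theta_n\|\to\infty$ or $\theta_n\to\theta$.

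In the first case, $x-\theta_n=O_P(1)$. The algorithm stops at Step 2 with probability tending to one, so $\Delta(P^{(n)})\to0$.

In the second case, fix $t\in\{0,t_0,t_1\}$ and take an i.i.d.\ sample of size $n+\lfloor tn\rfloor$ from $P^{(n)}$. Jitter its counts, center them at $\lambda'\mathbf 1$, and divide by $\sqrt{\lambda'}$. By the multinomial local limit theorem and Scheff\'e's lemma, the result converges in total variation to $\cN(\sqrt{1+t}\,\theta,I_d)$. In particular, $x$ converges in total variation to $\cN(\theta,I_d)$.

When $t>0$, Step 4 requests $tn/k+O_P(\sqrt n)$ ECs from each cell, so it is feasible with probability tending to one. Rounding cannot increase total variation distance. Given the counts, both the pooled arm and the ideal sample are in uniformly random order. Hence
$$
\limsup_n\Delta(P^{(n)})\le\Delta_d(\theta)\le3\delta/4.
$$

The sequence $P^{(n)}$ was arbitrary, so Algorithm~\ref{alg} is $\delta$-permutable for all large $n$. Under $P=Q$, it borrows $\lfloor t_1n\rfloor$ ECs with probability at least $1/2$ for all large $n$.
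\end{proof}

\end{document}
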